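# Dirty Tensor Models above the Square-Root Threshold: Exact Asymptotic Minimax Risk in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $n\times\cdots\times n$ tensor of fixed order $d\ge3$ that is a superposition of differently structured components, with no incoherence condition. Suppose each component has low rank in some $n^k\times n^{d-k}$ unfolding, where $d/2<k<d$, and the total rank is at most a small power of $n$. In white Gaussian noise of known level $\sigma$, we estimate the sum in polynomial time with risk $1+o(1)$ times the sum of the components' minimax risks.

The same estimator is asymptotically minimax, with risk $(1+o(1))\sigma^2D$, on *every* fixed tensor model that is closed under linear maps on the modes and whose dimension $D$ grows faster than $n^{d/2}$. On all other models with this closure property, its risk is $O(\sigma^2n^{d/2})$. Above the threshold we also show that $(1+\varepsilon)D$ noiseless standard Gaussian measurements, together with a bound on the norm, suffice for polynomial-time recovery to superpolynomial accuracy.

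## 1 Introduction

A high-dimensional parameter often has no single low-dimensional structure, but is a sum of pieces that each have one. Yang and Ravikumar [22] called such models *dirty*, and analyzed them for any number of components through an infimal convolution of regularizers. Their work raises a basic question: does a dirty model cost more to estimate than its clean parts together?

The standard answers assume that the parts cannot imitate one another. This is the role of structural incoherence in [22] and of the related condition of Gu and Banerjee [11]. It is also the role of rank-sparsity incoherence [7], spikiness bounds [1] and random orientations [16].

For tensors such assumptions are restrictive. A rank-one tensor has low rank in every unfolding, so components attached to different unfoldings can cancel to any degree. Tomioka and Suzuki [20] treat sums of tensors that each have low rank along one mode. They bound the other unfoldings of each component by some $\alpha$ in spectral norm, and their error bound grows like $\alpha^2$. For a single low-rank matrix, in contrast, even the leading constant of the risk is understood [9, 10].

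In this paper we show that, for a large class of tensor structures, dirtiness asymptotically costs nothing, even in the leading constant and even for polynomial-time methods. Our contributions are as follows.

- **Reduction to a linear model.** Suppose the largest factors of the components involve more than half of the modes, and the total rank is at most a small power of $n$. From a vanishing fraction of Gaussian data, we compute a linear subspace of asymptotically the right dimension that nearly contains the parameter (Theorem 1).
- **Exact risk and sample size.** Least squares on such subspaces attains the asymptotic minimax risk in denoising. Under standard Gaussian design it works with $1+\varepsilon$ times as many samples as parameters (Corollaries 1–3).
- **Universality.** Every fixed model closed under linear maps on the modes, with dimension growing faster than $n^{d/2}$, lies in a dirty model of asymptotically the same dimension. One denoiser, which is not told the model, is therefore asymptotically minimax on all of them (Theorem 2).

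To our knowledge, the exact constant and the sample threshold are new even for the structures of [20].

We borrow several ideas.

- Differentiating a polynomial identity in order to express a tensor through its restrictions is due to Bik, Draisma and Eggermont [2]. Bik, Draisma, Lampert and Ziegler [4] obtained polynomial rank bounds this way. We also need norm bounds, and get them from an inequality of Kelley and Meka [14].
- Our pilot estimator alternates a greedy step with a compression step, as in Hegde, Indyk and Schmidt [12]. The compression is in the spirit of [19].
- The exact constant comes from a lopsided reshaping under which all decomposable tensors have low rank at once. It is adapted from the relative rank method of Limaye, Srinivasan and Tavenas [15].
- The structure theory in Section 4 is a real, multilinear version of ideas in [2, 3, 13].
- The link between minimax denoising and sampling thresholds is the theme of [8].

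## 2 Problem Setup

Fix $d\ge3$. For $B\subseteq[d]$ let $V_B=(\mathbb R^n)^{\otimes B}$, with Frobenius norm $\|\cdot\|$ and $V_\emptyset=\mathbb R$. The unfolding $T_{(B)}$ of $T\in V_{[d]}$ is the matrix whose rows are indexed by the modes in $B$.

A **$k$-product** in $V_A$ is a tensor $\bigotimes_{B\in\pi}u_B$, where $\pi$ partitions $A$ into blocks of size at most $k$ and $u_B\in V_B$. We write $\mathcal C_k(r)$ for the set of sums of at most $r$ $k$-products. Different terms may use different partitions. For example, $\mathcal C_1(r)$ is the set of tensors of CP rank at most $r$, and $\mathcal C_{d-1}(r)$ is the set of those of partition rank at most $r$ [17].

We consider two observation models for $\theta^*\in V_{[d]}$:
$$Y=\theta^*+\sigma W,\tag{1}$$
$$y_i=\langle X_i,\theta^*\rangle+\sigma\xi_i,\qquad i=1,\dots,N.\tag{2}$$
The $\xi_i$ and the entries of $W$ and the $X_i$ are independent standard Gaussians, and $\sigma$ is known. We estimate $\theta^*$ itself, since its components need not be identifiable.

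Algorithms may use exact linear algebra, including the SVD, and may draw Gaussians. In particular, (1) can be **split**. If $\sum_jw_j\le1$, adding suitably correlated noise to $Y$ produces independent copies $Y_j\sim\mathcal N(\theta^*,\sigma^2I/w_j)$.

Constants $C$ depend only on $d$ and may change from line to line. We write $\mathrm{poly}(x)$ for a quantity at most $(2x)^C$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$, uniformly in the other parameters.

## 3 Error Bounds through Reduction to a Linear Model

We impose three conditions, in which $\gamma\in(0,1)$ depends only on $d$.

**(C1)** *Superposition.* $\theta^*\in\mathcal C_k(\rho)+\mathcal C_{k-1}(r)$ for integers $1\le\rho\le r$.

**(C2)** *Large leading factors.* $d/2<k<d$.

**(C3)** *Moderate rank.* $r\le n^\gamma$.

To leading order this model has $\rho n^k$ parameters. Nothing is assumed about the norms of the terms, their conditioning, or the angles between them.

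**Theorem 1.** *There are $\gamma=\gamma(d)\in(0,1)$ and a randomized polynomial-time algorithm with the following property. Under (C1)–(C3), given $k,r,\sigma$ and an observation (1), it returns a linear subspace $\mathcal S\subseteq V_{[d]}$ such that, w.o.p.,*
$$\dim\mathcal S\le(\rho+n^{-\gamma})\,n^k,\qquad \operatorname{dist}(\theta^*,\mathcal S)^2\le\sigma^2n^{k-\gamma}.$$

The approximation error is polynomially smaller than the minimax risk. So $\mathcal S$ can be learned from a vanishing fraction of the data, leaving the rest for least squares.

**Corollary 1.** *In model (1), one randomized polynomial-time estimator $\hat\theta$, which receives only $Y$ and $\sigma$, has the following risk bounds as $n\to\infty$.*

*(a) Uniformly under (C1)–(C3), $\ \mathbb E\|\hat\theta-\theta^*\|^2\le(1+o(1))\sigma^2\rho n^k$.*

*(b) For fixed $r$, uniformly over $\mathcal C_{\lfloor d/2\rfloor}(r)$, the risk is $O(\sigma^2n^{d/2})$.*

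*(c) Uniformly over $V_{[d]}$, the risk is at most $(1+o(1))\sigma^2n^d$.*

**Corollary 2.** *Fix $\varepsilon>0$, assume (C1)–(C3), and put $D=\rho n^k$. In model (2), suppose $N\ge(1+\varepsilon)D$. There is a randomized polynomial-time estimator, given $k,\rho,r,\sigma$ and a positive bound $R\ge\|\theta^*\|$, such that with probability $1-o(1)$,*
$$\|\hat\theta-\theta^*\|^2\le(1+o(1))\,\frac{\sigma^2D}{N-D}+2^{-n^{\gamma/16}}R^2 .$$

**Remarks.** The first term in Corollary 2 is asymptotically the error of least squares on a *known* $D$-dimensional subspace. Our proof gives a very small $\gamma$, and we make no claim that the algorithm is practical.

## 4 Basis-Free Models

Condition (C1) may look special, but it follows from a symmetry. A **basis-free model** is a sequence of sets $\mathcal M_n\subseteq(\mathbb R^n)^{\otimes d}$, containing some nonzero tensor, such that
$$(G_1\otimes\cdots\otimes G_d)\,\mathcal M_m\subseteq\mathcal M_n\quad\text{for all }m,n\text{ and all linear }G_i:\mathbb R^m\to\mathbb R^n.$$
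Let $D_n$ be the largest dimension of a smooth submanifold contained in $\mathcal M_n$. For semialgebraic sets this is the usual dimension. In this section the model is fixed, and asymptotic notation may depend on it.

**Proposition 1.** *Every basis-free model satisfies one of the following.*

*(i) There are integers $k>d/2$ and $1\le\rho\le r$ such that $\mathcal M_n\subseteq\mathcal C_k(\rho)+\mathcal C_{k-1}(r)$ for all $n$, and $D_n=\rho n^k+O(n^{k-1})$.*

*(ii) There is an $r$ such that $\mathcal M_n\subseteq\mathcal C_{\lfloor d/2\rfloor}(r)$ for all $n$, and $D_n=O(n^{d/2})$.*

**Theorem 2.** *Let $\mathcal M$ be a basis-free model, and let $\hat\theta$ be the estimator of Corollary 1.*

*(i) If $D_n/n^{d/2}\to\infty$, the minimax risk over $\mathcal M_n$ in model (1) is $(1+o(1))\sigma^2D_n$, and $\hat\theta$ attains it asymptotically. The conclusion of Corollary 2 holds on $\mathcal M_n$ with $D=D_n$, for an estimator given the integers in Proposition 1. No linear map to fewer than $D_n$ coordinates is injective on $\mathcal M_n$.*

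*(ii) Otherwise, $\hat\theta$ has risk $O(\sigma^2n^{d/2})$ uniformly over $\mathcal M_n$.*

The threshold $n^{d/2}$ is the one expected from tensor PCA [18, 5]. It is conjectured that no polynomial-time test detects a random rank-one signal of squared norm $\sigma^2n^{d/2-\varepsilon}$ in (1). Every basis-free model contains zero and all rank-one tensors. An estimator with risk $O(\sigma^2n^{d/2-2\varepsilon})$ would therefore give such a test, by thresholding its norm. Under that conjecture, the exponent in (ii) cannot be improved in polynomial time for any basis-free model. We do not determine the best constant in case (ii).

## 5 Examples

### 5.1 Sums of low-rank unfoldings

Given ranks $r_B$ for the $k$-element sets $B\subseteq[d]$, consider
$$\Theta=\Big\{\textstyle\sum_{|B|=k}\theta_B:\ \operatorname{rank}(\theta_B)_{(B)}\le r_B\Big\}.$$
For $k=d-1$ this is the model of [20] without its spectral constraints. For $k<d-1$ the unfoldings can cross, and the projections onto the components' subspaces need not commute.

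**Corollary 3.** *Suppose $d/2<k<d$ and $1\le\sum_Br_B\le n^\gamma$. In model (1), the minimax risk over $\Theta$ is $(1+o(1))\sigma^2n^k\sum_Br_B$, and it is attained asymptotically in polynomial time. It equals $1+o(1)$ times the sum of the minimax risks of the clean components.*

### 5.2 Models without a given parametrization

Theorem 2 requires no decomposition to be known. It applies to closures of the sets $\mathcal C_k(r)$, and to finite sums, unions and intersections of basis-free models. It also applies to implicitly defined models, such as third-order tensors for which every linear combination of the slices has rank at most $r$. The same denoiser serves in every case.

# Appendix

## A Properties of the Hybrid Norm and of Restrictions

For our structures, the hybrid regularizer of [22] is
$$\mathcal R(T)=\inf\Big\{\textstyle\sum_j\|\tau_j\|:\ T=\sum_j\tau_j,\ \text{each }\tau_j\text{ a }k\text{-product}\Big\}.$$
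We use it only in the analysis. It satisfies $\mathcal R(T\otimes T')\le\mathcal R(T)\mathcal R(T')$. Also $\langle F,T\rangle\le\mathcal R(T)\max_\tau\langle F,\tau\rangle$, where $\tau$ ranges over unit $k$-products.

A *grid of size $m$* is a family $G=(g_{i,j})_{i\in[d],j\in[m]}$ of independent standard Gaussian vectors in $\mathbb R^n$. Let $T\in V_A$, $S\subseteq A$ and $J\in[m]^S$. The *restriction* $T[J]\in V_{A\setminus S}$ is obtained by contracting each mode $i\in S$ with $g_{i,J(i)}$. We allow $S=\emptyset$. Restrictions of $k$-products are $k$-products, and
$$\mathbb E\|T[J]\|^2=\|T\|^2.\tag{3}$$

We use the following result [14, Lemma 1.6]. If $f$ is a polynomial of degree $a$ in any number of variables and $g$ is standard Gaussian, then with probability at least $1-\delta$,
$$\|\nabla^jf(g)\|\le O(a^3/\delta)\,\|\nabla^{j-1}f(g)\|\quad\text{for all }1\le j\le a,\tag{4}$$
where the norms are Frobenius norms.

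**Lemma 1.** *Let $u_\ell\in V_{B_\ell}$ for $\ell\le s$, where $\emptyset\ne B_\ell\subseteq A$. Take a grid of size $m=s+1$. With probability at least $1-\delta$, there are tensors $z_J\in V_S$, indexed by $\emptyset\ne S\subseteq A$ and $J\in[m]^S$, such that*
$$T=\sum_Jz_J\otimes T[J]\tag{5}$$
*for every $A'\supseteq A$ and every $T\in V_{A'}$ of the form $\sum_\ell u_\ell\otimes w_\ell$. Each $z_J$ has norm at most $\mathrm{poly}(s/\delta)$ and is a linear combination of tensor products of restrictions of the $u_\ell$.*

*Proof.* Consider the following linear system in unknowns $\varphi_J$, $J\in[m]^A$:
$$\sum_{J:\ J|_{A\setminus B_\ell}=J'}\varphi_J\,u_\ell[J|_{B_\ell}]=0\qquad(\ell\le s,\ J'\in[m]^{A\setminus B_\ell}).$$
It has at most $sm^{|A|-1}<m^{|A|}$ equations. Cramer's rule over the field of rational functions of $G$ gives a nonzero solution whose entries are zero or signed minors of the coefficient matrix. Each $\varphi_J$ is thus a polynomial in the scalars $u_\ell[\cdot]$, of degree at most $dm^d$ in $G$. For $T$ as in the statement,
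$$\sum_{J\in[m]^A}\varphi_J(G)\,T[J]=0\quad\text{identically in }G.\tag{6}$$

Apply (4) to each $\varphi_J$ with failure probability $\delta/m^d$. Fix a grid at which these bounds hold and $\varphi\ne0$. Let $J^*$ maximize $|\varphi_J|$ at this grid.

Let $\partial_S$ denote differentiation once in each vector $g_{i,J^*(i)}$, $i\in S$. The derivative $\partial_{A\setminus S}T[J]$ vanishes unless $J$ agrees with $J^*$ outside $S$, in which case it equals $T[J|_S]$. Applying $\partial_A$ to (6) therefore gives
$$\varphi_{J^*}T+\sum_{S\neq\emptyset}\ \sum_{J\in[m]^S}\partial_S\varphi_{(J,\,J^*|_{A\setminus S})}\otimes T[J]=0.$$
Dividing by $\varphi_{J^*}$ gives (5). The norm bound follows from (4) and the choice of $J^*$. The form of $z_J$ follows from the chain rule, because each derivative $\partial_{S'}$ of a scalar $u_\ell[\cdot]$ is zero or a restriction of $u_\ell$. ∎

The first consequence is that cancellation can always be removed at polynomial cost.

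**Proposition 2.** *Every $T\in\mathcal C_k(r)$ satisfies $\mathcal R(T)\le\mathrm{poly}(r)\|T\|$.*

*Proof.* Let $T\in V_A$ and induct on $|A|$. If $|A|\le k$, then $\mathcal R(T)=\|T\|$.

Otherwise fix $i_0\in A$. Each of the $r$ products has a factor that avoids $i_0$. Apply Lemma 1 to these factors, on the modes $A\setminus\{i_0\}$, with $\delta=1/4$. By (3) and Markov's inequality, some grid satisfies both its conclusion and $\|T[J]\|\le\mathrm{poly}(r)\|T\|$ for all $J$.

The sum (5) has $\mathrm{poly}(r)$ terms. Both $z_J\in\mathcal C_k(\mathrm{poly}(r))$ and $T[J]\in\mathcal C_k(r)$ have fewer than $|A|$ modes. The induction hypothesis and submultiplicativity of $\mathcal R$ finish the proof. ∎

The second consequence is a way to compress. Given a grid and $Z\in V_A$, let $\mathcal V(Z)$ be the span of the $k$-products in $V_A$ whose factors are all restrictions of $Z$. For $A=\emptyset$ put $\mathcal V(Z)=\mathbb R$.

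**Proposition 3.** *Fix $Z\in V_A$ and $T\in\mathcal C_k(r)$. For a grid of size at least a suitable $\mathrm{poly}(r/\delta)$, with probability at least $1-\delta$,*
$$\operatorname{dist}(T,\mathcal V(Z))\le\mathrm{poly}(r/\delta)\,\|Z-T\|.$$

*Proof.* Induct on $|A|$. If $|A|\le k$, then $Z\in\mathcal V(Z)$.

Otherwise, call a tensor *small* if its norm is at most $\mathrm{poly}(r/\delta)\|Z-T\|$. Take disjoint subgrids $G_1,\dots,G_4$, each of size $\mathrm{poly}(r/\delta)$ and large enough in terms of the earlier ones. Each step below involves $\mathrm{poly}(r/\delta)$ events, so the total failure probability can be kept below $\delta$.

We use one replacement step twice. Consider a sum $\sum_Jz_J\otimes T[J]$ as in Lemma 1, built on $G_a$. By (3), all $(Z-T)[J]$ are small. Conditionally on $G_a$, the induction hypothesis on $G_{a+1}$ gives $t_J\in\mathcal V(Z[J])$ with $t_J-T[J]$ small. Replacing each $T[J]$ by $t_J$ then changes the sum by a small tensor.

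First expand $T$ by (5) on $G_1$, using factors that avoid a fixed mode $i_0$, and make the replacement on $G_2$. This gives $T'$ with $T-T'$ small. Every $t_J$ retains the mode $i_0$. Hence $T'=\sum_\ell u_\ell\otimes w_\ell$, where the $u_\ell$ are the restrictions of $Z$ on $G_1\cup G_2$ that have between $1$ and $k$ modes.

Next apply Lemma 1 to these $u_\ell$ on $G_3$. It gives a linear map $\Phi X=\sum_Jz'_J\otimes X[J]$ with $\Phi T'=T'$. Since $T-T'$ is independent of $G_3$, (3) shows that
$$T-\Phi T=(I-\Phi)(T-T')$$
is small. Make the replacement in $\Phi T$ on $G_4$. Each $z'_J$ is a combination of products of restrictions of $Z$ with at most $k$ modes, so the result lies in $\mathcal V(Z)$. ∎

Define $\mathrm{Comp}(Z)$ as follows. Draw $n$ independent grids, of the size needed for $\delta=1/2$. Project $Z$ onto each resulting $\mathcal V(Z)$, and keep the projection nearest to $Z$. For some $K=\mathrm{poly}(r)$, the output is an explicit sum of at most $K$ $k$-products. For fixed $Z$ and $T\in\mathcal C_k(r)$, the triangle inequality gives
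$$\|\mathrm{Comp}(Z)-T\|\le K\|Z-T\|\quad\text{with probability at least }1-2^{-n}.\tag{7}$$

## B Proof of Theorem 1

The proof has four ingredients, which we state first and prove in Appendices B.1–B.4.

Call an orthogonal projection *$L$-simple* if it has the form $\bigotimes_{B\in\pi}Q_B$, where $\pi$ has blocks of size at most $k$ and the $Q_B$ are orthogonal projections with

- $\operatorname{rank}Q_B\le L$ when $|B|\le d/2$;
- $Q_B=I$ when $|B|>d/2$.

At most one block is of the second kind. So every tensor in the range is a sum of at most $L^d$ products with partition $\pi$, and the range has dimension at most $L^dn^k$.

**Lemma 2.** *Let $1\le k<d$, $\Delta\in\mathcal C_k(s)$ and $\epsilon\in(0,1)$, with $s/\epsilon\le\mathrm{poly}(n)$. From $\Delta+\sigma W$ one can compute in polynomial time at most $d^dL$ projections $\Pi_\iota$, each $L$-simple with $L=\mathrm{poly}(s/\epsilon)$, such that $H=(I+\sum_\iota\Pi_\iota)^{-1}$ satisfies, w.o.p.,*
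$$\|H\Delta\|\le\epsilon\|\Delta\|+\mathrm{poly}(s/\epsilon)\,\sigma n^{d/4}.$$

Note that $I-H=\sum_\iota\Pi_\iota H$. Combining Lemma 2 with compression gives a pilot estimator that loses a polynomial factor in $r$.

**Proposition 4.** *Let $1\le k<d$, $r\le n$ and $\theta^*\in\mathcal C_k(r)$. From (1) one can compute in polynomial time an explicit sum $\tilde\theta$ of $\mathrm{poly}(r)$ $k$-products such that, w.o.p.,*
$$\|\tilde\theta-\theta^*\|^2\le\mathrm{poly}(r)\,\sigma^2(n^k+n^{d/2}).$$

The next two lemmas remove that loss.

**Lemma 3.** *Let $|B|=k\ge2$ and $h=n^{1/(4k)}$. There is an explicit linear isometric embedding $\mathcal U:V_B\to\mathbb R^{p\times q}$ such that*
$$n^k\le pq\le(1+Cn^{-1/4})n^k,\qquad h/C\le p/q\le Ch,$$
*and $\operatorname{rank}\mathcal U(\tau)\le Cq/h$ for every $(k-1)$-product $\tau$.*

**Lemma 4.** *Let $M\in\mathbb R^{p\times w}$, $p\ge w$, be within Frobenius distance $\eta$ of a matrix of rank at most $a$. Suppose $M$ is observed in white Gaussian noise of known variance $v^2$, and let $t\ge Cv^2\sqrt{pw}$. Without knowing $a$ or $\eta$, one can compute a subspace $\mathcal Q\subseteq\mathbb R^w$ such that, with probability at least $1-Ce^{-w}$,*
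$$\dim\mathcal Q\le a+4\eta^2/t,\qquad\|M(I-\Pi_{\mathcal Q})\|^2\le3ta+\eta^2.$$

We now prove the theorem. Rescale so that $\sigma=1$, and split $Y$ into copies $Y_1,Y_2,Y_3$ of variance $3$. Put $\delta=n^{-3\gamma}$. In the notation $n^{O(\gamma)}$, the implied constant depends only on $d$. We take $\gamma$ small and then $n$ large.

**Step 1: an oversized representation.** Compute $\tilde\theta$ from $Y_1$, using $\theta^*\in\mathcal C_k(2r)$. Then $\Delta=\theta^*-\tilde\theta$ lies in $\mathcal C_k(\mathrm{poly}(r))$, and $\|\Delta\|\le\mathrm{poly}(r)n^{k/2}$.

Apply Lemma 2 to $Y_2-\tilde\theta$, with $1/\epsilon=n^{O(\gamma)}$ large enough that $\epsilon\|\Delta\|\le\delta n^{k/2}/2$. Since $d/4\le k/2-1/4$, we obtain
$$\theta^*=\tilde\theta+\sum_\iota\Pi_\iota H\Delta+e,\qquad\|e\|\le\delta n^{k/2},$$
where $e=H\Delta$.

For each $k$-set $B$, let $A_B$ be the sum of those products in $\tilde\theta$, and those terms $\Pi_\iota H\Delta$, whose partition has $B$ as a block. By (C2) no term is counted twice. Hence
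$$\theta^*=\sum_{|B|=k}A_B+A_0+e.\tag{8}$$
For some $s=n^{O(\gamma)}$, at least as large as $r$ and the number of projections, the following hold:

- $A_0\in\mathcal C_{k-1}(s)$, and $A_0$ lies in a known subspace $\mathcal S_0$ of dimension at most $sn^{k-1}$.
- $A_B=\sum_{i\le s_B}A_{B,i}\otimes c_{B,i}$ with $A_{B,i}\in V_B$, where $s_B\le s$ and the $c_{B,i}\in V_{[d]\setminus B}$ are known and orthonormal.

From now on we condition on these objects, and ignore any $B$ with $s_B=0$.

**Step 2: the tensors $A_{B,i}$ have few essential directions.** By (C1),
$$\theta^*=\sum_\alpha a_\alpha\otimes b_\alpha+\theta_0,$$
with at most $\rho$ terms, $a_\alpha\in V_{B_\alpha}$, $|B_\alpha|=k$ and $\theta_0\in\mathcal C_{k-1}(2r)$. Let $\rho_B$ be the number of $\alpha$ with $B_\alpha=B$, and let $E_B$ be the span of these $a_\alpha$.

Fix $B$, and contract (8) on the modes outside $B$ with a product $x$ of standard Gaussian vectors. A term $a\otimes b$ with $a\in V_{B'}$, for a $k$-set $B'\ne B$, becomes a product across $B\cap B'$ and $B\setminus B'$. Both sets have at most $k-1$ elements. Therefore
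$$A_B[x]+e[x]\in E_B+\mathcal C_{k-1}(Cs).\tag{9}$$

Take $m=16\cdot3^ds^2$ independent copies $x_j$, and let $\Omega_{ji}=c_{B,i}[x_j]$. The rows of $\Omega$ are isotropic. Their entries are multilinear forms in at most $d$ independent Gaussian vectors, so they have fourth moments at most $3^d$. Thus $\mathbb E\|\Omega^\top\Omega/m-I\|^2\le1/16$. By Markov's inequality and (3), some choice of the $x_j$ satisfies
$$\Omega^\top\Omega\succeq\tfrac m2I,\qquad\sum_j\|e[x_j]\|^2\le4m\|e\|^2.$$
We have $A_B[x_j]=\sum_i\Omega_{ji}A_{B,i}$. Applying the pseudoinverse of $\Omega$ to (9) gives tensors $e_i$ with
$$A_{B,i}+e_i\in E_B+\mathcal C_{k-1}(Cms),\qquad\sum_i\|e_i\|^2\le8\|e\|^2.\tag{10}$$
The last bound does not depend on $s$. This matters, because $s$ was chosen after $\epsilon$.

**Step 3: reshaping.** Form the $p\times s_Bq$ matrix
$$M_B=\big[\,\mathcal U(A_{B,1})\ \cdots\ \mathcal U(A_{B,s_B})\,\big].$$
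The columns of all matrices in $\mathcal U(E_B)$ together span a space of dimension at most $\rho_Bq$. By (10) and Lemma 3, $M_B$ is therefore within squared distance $8\delta^2n^k$ of a matrix of rank at most
$$R_B=(\rho_B+Cms^2/h)\,q.$$
Since $ms^2=n^{O(\gamma)}$, for small $\gamma$ we have
$$\sum_BpR_B\le(\rho+\delta)n^k.\tag{11}$$

**Step 4: the subspace.** Replace $\Delta$ by $Y_3-\tilde\theta$ in the definition of $A_B$. This gives an observation of $M_B$ in centered Gaussian noise whose covariance is known and at most $3s^2I$. Add independent noise to make it white with variance $v^2=3s^2$.

Apply Lemma 4 with $t=\delta p$. Its hypotheses hold because $s_Bq/p\le Cs/h$ and $s^{5/2}h^{-1/2}=o(\delta)$. It succeeds w.o.p. because $q\ge\sqrt n$. Let $\mathcal Q_B$ be its output.

The linear map
$$[M_1\ \cdots\ M_{s_B}]\longmapsto\sum_i\mathcal U^*(M_i)\otimes c_{B,i}$$
is a contraction that sends $M_B$ to $A_B$. Let $\mathcal S_B$ be the image, under this map, of the matrices whose rows lie in $\mathcal Q_B$. Return
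$$\mathcal S=\mathcal S_0+\sum_B\mathcal S_B.$$
By (8), (11) and Lemma 4,
$$\dim\mathcal S\le sn^{k-1}+\sum_B\big(pR_B+32\delta n^k\big)\le(\rho+C\delta)n^k,$$
$$\operatorname{dist}(\theta^*,\mathcal S)^2\le C\|e\|^2+C\sum_B\big(\delta pR_B+\delta^2n^k\big)\le C\delta\rho n^k.$$
As $\delta=n^{-3\gamma}$ and $\rho\le n^\gamma$, both claimed bounds follow. ∎

### B.1 Proof of Lemma 2

By Proposition 2, $\mathcal R(\Delta)\le\Psi\|\Delta\|$ for some $\Psi=\mathrm{poly}(s)$. Put $L=\lceil12d^2\Psi^2/\epsilon^4\rceil$, and split the observation into $2L$ copies of variance $\sigma_1^2=2L\sigma^2$.

Start with an empty list of projections, so that $H=I$, and perform $L$ rounds. In each round take two fresh copies $Z',Z''$. For $1\le|B|\le\min(k,d/2)$, let $Q_B$ project onto the top $L$ left singular vectors of
$$\Gamma_B=(HZ')_{(B)}(HZ'')_{(B)}^\top,$$
or onto all of $V_B$ if $L\ge n^{|B|}$. For $|B|>d/2$ let $Q_B=I$. Append $\bigotimes_{B\in\pi}Q_B$ to the list for every $\pi$ with blocks of size at most $k$, and update $H$.

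Consider one round, and let $F=H\Delta$. Since $0\preceq H\preceq I$, the noise in $HZ'$ and in $HZ''$ has covariance at most $\sigma_1^2I$. For unit $u,u'\in V_B$, the quantity $u^\top(\Gamma_B-F_{(B)}F_{(B)}^\top)u'$ is a sum of three terms:

- two Gaussians of variance at most $\sigma_1^2\|\Delta\|^2$;
- the inner product of two independent centered Gaussian vectors of dimension $n^{d-|B|}$, each with covariance at most $\sigma_1^2I$.

Bernstein's inequality and a union bound over $1/4$-nets, of size at most $9^{n^{|B|}}$, give w.o.p.
$$\|\Gamma_B-F_{(B)}F_{(B)}^\top\|_{\rm op}\le C\big(\sigma_1\|\Delta\|n^{d/4}+\sigma_1^2n^{d/2}\big).$$
If the right side exceeds $\|\Delta\|^2/L$, then $\|\Delta\|\le CL\sigma_1n^{d/4}$, and the lemma holds because $H$ is a contraction. Otherwise the $(L+1)$st singular value of $\Gamma_B$ is at most $2\|\Delta\|^2/L$, and so
$$\|(I-Q_B)F_{(B)}\|_{\rm op}^2\le3\|\Delta\|^2/L.\tag{12}$$

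We track the nonincreasing potential $\phi=\langle\Delta,H\Delta\rangle=\langle F,\Delta\rangle$. Suppose $\phi>\epsilon^2\|\Delta\|^2$. Then some unit $k$-product $\tau=\bigotimes u_B$, with unit factors, has $\langle F,\tau\rangle>\epsilon^2\|\Delta\|/\Psi$. Let $\tau'=\bigotimes Q_Bu_B$. Changing one factor at a time and using (12),
$$\langle F,\tau'\rangle\ge\langle F,\tau\rangle-d\sqrt{3/L}\,\|\Delta\|>\frac{\epsilon^2\|\Delta\|}{2\Psi}.$$
One of the new projections dominates $\tau'\tau'^\top$. By the Sherman–Morrison formula, $\phi$ falls by at least
$$\frac{\langle F,\tau'\rangle^2}{1+\langle\tau',H\tau'\rangle}>\frac{\epsilon^4\|\Delta\|^2}{8\Psi^2}\ge\frac{\|\Delta\|^2}L .$$
Initially $\phi=\|\Delta\|^2$, so this cannot happen in all $L$ rounds. At the end, $\|H\Delta\|^2\le\phi\le\epsilon^2\|\Delta\|^2$. ∎

### B.2 Proof of Proposition 4

Let $K$ be as in (7), and let $T=\lceil d\log_2n\rceil$. Split $Y$ into $Y_0,\dots,Y_T$, with variances $\sigma_t^2=2^{T-t+1}\sigma^2$. Put $\theta_0=\mathrm{Comp}(Y_0)$.

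For $t\ge1$, split $Y_t$ evenly into $Y_t'$ and $Y_t''$. Obtain $H$ from $Y'_t-\theta_{t-1}$ by Lemma 2, with $s=r+K$ and $\epsilon=1/(4K)$. Then set
$$\theta_t=\mathrm{Comp}\big(\theta_{t-1}+(I-H)(Y_t''-\theta_{t-1})\big).$$
The argument of $\mathrm{Comp}$ differs from $\theta^*$ by $H(\theta_{t-1}-\theta^*)$ plus the image of fresh noise under $I-H$. The map $I-H$ is a contraction of rank at most $\mathrm{poly}(r)n^k$. Writing $e_t=\|\theta_t-\theta^*\|$, we get w.o.p.
$$e_0\le2K\sigma_0n^{d/2},\qquad e_t\le\tfrac14e_{t-1}+\mathrm{poly}(r)\,\sigma_t\,(n^{k/2}+n^{d/4}).$$
We have $4^{-T}\sigma_0n^{d/2}\le C\sigma$ and $\sum_t4^{-(T-t)}\sigma_t\le C\sigma$. Hence $\tilde\theta=\theta_T$ has the claimed error. ∎

### B.3 Proof of Lemma 3

Identify $B$ with $[k]$, and put
$$p_1=\lceil\sqrt{nh^{3-2k}}\,\rceil,\quad q_1=\lceil\sqrt{nh^{2k-3}}\,\rceil,\qquad p_i=\lceil h\sqrt n\,\rceil,\quad q_i=\lceil\sqrt n/h\rceil\quad(i\ge2).$$
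Each number being rounded is at least $n^{1/4}$, and $p_iq_i\ge n$.

Inject the index set $[n]$ of mode $i$ into $[p_i]\times[q_i]$. Let $\mathcal U$ use the first coordinates as the row index and the second coordinates as the column index, filling unused positions with zeros. Then $p=\prod p_i$ and $q=\prod q_i$ satisfy the stated bounds, because $h^{3-2k}h^{2(k-1)}=h$.

A $(k-1)$-product can be written as $u\otimes u'$, with $u\in V_S$ and $1\in S\subsetneq B$. Up to permuting rows and columns, its image is the Kronecker product of the reshapings of $u$ and $u'$. Its rank is therefore at most
$$\prod_{i\in S}p_i\prod_{i\notin S}q_i=q\prod_{i\in S}\frac{p_i}{q_i}\le Cq\,h^{3-2k}h^{2(k-2)}=\frac{Cq}h.\qquad∎$$

### B.4 Proof of Lemma 4

The lemma uses the fact that the right singular space of a tall matrix is much easier to estimate than the matrix itself [6].

Let $\tilde M=M+vG$ be the observation. Let $\Pi$ project onto a $w$-dimensional space containing the columns of $M$. Then
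$$\tilde M^\top\tilde M=(M+v\Pi G)^\top(M+v\Pi G)+v^2G^\top(I-\Pi)G.$$
Standard bounds on Gaussian singular values [21, Corollary 5.35] give, with probability at least $1-Ce^{-w}$,
$$\|\Pi G\|_{\rm op}\le C\sqrt w,\qquad\|G^\top(I-\Pi)G-pI\|_{\rm op}\le C\sqrt{pw}.$$
Hence $\Gamma=\tilde M^\top\tilde M-v^2pI$ satisfies
$$\tfrac12M^\top M-\tfrac t2I\preceq\Gamma\preceq2M^\top M+\tfrac t2I .$$

Let $\mathcal Q$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $t$. A unit vector $x\in\mathcal Q$ has $\|Mx\|^2>t/4$, and a unit vector $x\perp\mathcal Q$ has $\|Mx\|^2\le3t$. For both $M$ and $M(I-\Pi_{\mathcal Q})$, the squared singular values after the first $\lfloor a\rfloor$ sum to at most $\eta^2$. The two bounds follow. ∎

## C Proof of Corollary 1

Put $w=n^{-\gamma/2}$, and split $Y$ into $Y_1,Y_2,Y_3$ with weights $w$, $1-2w$ and $w$. Form three kinds of candidates.

1. For each $d/2<k<d$, project $Y_2$ onto the subspace that Theorem 1 computes from $Y_1$ with $r=\lfloor n^\gamma\rfloor$.
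2. For each $r\le n$, apply Proposition 4 to $Y_2$ with $k=\lfloor d/2\rfloor$.
3. Take $Y_2$ itself.

In case (a), a candidate of the first kind has squared error at most
$$\sigma^2n^{k-\gamma/2}+\frac{\sigma^2\chi^2_{\dim\mathcal S}}{1-2w}\le(1+o(1))\sigma^2\rho n^k\quad\text{w.o.p.}$$
Candidates of the other two kinds meet the bounds in (b) and (c) w.o.p.

Select the candidate $\theta_j$ nearest to $Y_3$. Conditionally on the candidates, w.o.p. the noise in $Y_3$ has a component of size at most $\sigma\sqrt n$ along each of their pairwise differences. So for every $i$,
$$\|\theta_j-\theta^*\|^2-\|\theta_i-\theta^*\|^2\le2\sigma\sqrt n\,\|\theta_j-\theta_i\|.$$
By the triangle inequality, $\|\theta_j-\theta^*\|\le\|\theta_i-\theta^*\|+2\sigma\sqrt n$. The extra term is negligible because $d\ge3$.

Finally, project $\theta_j$ onto the ball of radius $2\sigma n^{d/2}$ around $Y$. W.o.p. this ball contains $\theta^*$, in which case projection does not increase the error. In every case the final error is at most $2\sigma n^{d/2}+\sigma\|W\|$. By Cauchy–Schwarz, the exceptional events contribute $o(\sigma^2)$ to the risk. ∎

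## D Proof of Corollary 2

Put
$$\kappa=\frac D{N-D}\le\frac1\varepsilon,\qquad T=\lceil n^{\gamma/16}\rceil,\qquad m=\lceil Nn^{-\gamma/4}\rceil,\qquad K=n^{\gamma/4}.$$
Set aside $T$ small batches of $m$ samples each. The remaining *main batch* has $N_0=N-o(N-D)$ samples, and it is reused in every round. Define the deterministic schedule
$$v_t^2=2^{-t}R^2+(2+4\kappa)\sigma^2,\qquad s_t^2=Kv_t^2/m .$$

Start from $\theta_0=0$. For $t=0,\dots,T-1$, do the following.

1. On a fresh small batch, compute the residuals $z_i=y_i-\langle X_i,\theta_t\rangle$.
2. Let $\tilde Y$ be $\theta_t+m^{-1}\sum_iz_iX_i$ plus independent white noise of variance $(s_t^2-\|z\|^2/m^2)_+$.
3. Apply Theorem 1 to $\tilde Y$ with noise level $s_t$, obtaining $\mathcal S$.
4. Let $\theta_{t+1}$ be the least squares fit over $\mathcal S$ on the main batch.

Write $\Delta=\theta^*-\theta_t$ and $\nu^2=\|\Delta\|^2+\sigma^2$. We show inductively that $\nu\le v_t$. This holds at $t=0$.

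**The small batch hides the past.** Condition on the main batch and on the earlier rounds, and suppose $\nu\le v_t$. If $\nu=0$, then $\tilde Y\sim\mathcal N(\theta^*,s_t^2I)$ exactly.

Otherwise let $\chi=\|z\|^2/(m\nu^2)$, which is distributed as $\chi_m^2/m$. Given $z_i$, the tensor $X_i$ has law $\mathcal N(z_i\Delta/\nu^2,\ I-\Delta\Delta^\top/\nu^2)$. So on the event $\chi\le K$, which has probability at least $1-1/K$,
$$\tilde Y\mid z\ \sim\ \mathcal N\Big(\theta^*+(\chi-1)\Delta,\ \ s_t^2I-\frac\chi m\Delta\Delta^\top\Big).$$
This law differs from $\mathcal N(\theta^*,s_t^2I)$ only along $\Delta$. The total variation distance between the two is at most $C(|\chi-1|\sqrt{m/K}+\chi/K)$, whose mean is at most $C/\sqrt K$.

At a cost of $C/\sqrt K$ in probability, we may therefore replace $\tilde Y$ by an exact observation of the form (1) that is independent of the main batch. The total cost over all rounds is $CT/\sqrt K=o(1)$.

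**The error contracts.** After this replacement, $\mathcal S$ is independent of the main batch. W.o.p. its dimension $D'$ is at most $(1+n^{-\gamma})D$, and
$$b^2:=\operatorname{dist}(\theta^*,\mathcal S)^2\le s_t^2n^{k-\gamma}\le n^{-\gamma/2}\kappa v_t^2 .$$
Under a standard Gaussian design, the part of $\theta^*$ orthogonal to $\mathcal S$ acts as independent noise of variance $b^2$. The inverse Wishart identity then shows that $\|\theta_{t+1}-\theta^*\|^2$ has the law of
$$b^2+(\sigma^2+b^2)\,\frac{\chi^2_{D'}}{\chi^2_{N_0-D'+1}} .$$
The ratio is at most $(1+o(1))\kappa$ w.o.p. So for some $\eta=o(1)$ that does not depend on $t$,
$$\|\theta_{t+1}-\theta^*\|^2\le\kappa\big((1+\eta)\sigma^2+\eta v_t^2\big).\tag{13}$$
For large $n$ we have $\eta\le1$ and $\kappa\eta\le1/2$. Then
$$\|\theta_{t+1}-\theta^*\|^2+\sigma^2\le(1+2\kappa)\sigma^2+v_t^2/2=v_{t+1}^2,$$
which completes the induction. Taking $t=T-1$ in (13) gives the claim for $\hat\theta=\theta_T$. ∎

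## E Proof of Proposition 1

Let $k$ be minimal such that some $\mathcal C_k(r)$ contains $\mathcal M_n$ for all $n$. It exists because $\mathcal C_d(1)$ is the whole space. If $k\le d/2$, counting parameters gives (ii).

Suppose $k>d/2$. Let $\rho$ be minimal such that some $\mathcal C_k(\rho)+\mathcal C_{k-1}(r)$ contains every $\mathcal M_n$, and fix such an $r\ge\rho$. Minimality of $k$ gives $\rho\ge1$. A product has at most one block of size $k$, so counting parameters gives $D_n\le\rho n^k+O(n^{k-1})$. It remains to prove the reverse inequality.

**An extremal tensor.** Fix $n\ge\rho$, and put $r'=k^k(\rho n^k)^k$. By minimality of $\rho$, there are $m$ and $T\in\mathcal M_m$ with
$$T\notin\mathcal C_k(\rho-1)+\mathcal C_{k-1}(r+r').$$
Each of its $\rho$ leading products must then have a block of size exactly $k$. So
$$T=\sum_{\alpha\le\rho}a_\alpha\otimes b_\alpha+T_0,$$
where $a_\alpha$ has mode set $B_\alpha$ of size $k$, and $T_0\in\mathcal C_{k-1}(r)$. For each $B$, the terms with $B_\alpha=B$ have two properties:

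- the $b_\alpha$ are linearly independent;
- no nontrivial combination of the $a_\alpha$ lies in $\mathcal C_{k-1}(r')$.

If either failed, one leading term could be eliminated at the cost of at most $r'$ further $(k-1)$-products. Here we use $d-k\le k-1$.

**The leading factors move freely.** Let $G=(G_1,\dots,G_d)$ range over tuples of $n\times m$ matrices. Write $G\cdot u$ for its action on the modes of $u$. We claim that the $\rho n^k$ entries $t_{\alpha,J}$ of the tensors $G\cdot a_\alpha$ are algebraically independent polynomials in $G$.

Suppose not, and let $f(t)=0$ be a nonzero relation of least degree. Some $\partial f/\partial t_{\alpha,J}$ is a nonzero polynomial of smaller degree, so it is nonzero at some real $G$. Put $B=B_\alpha$. Differentiate the relation at this $G$, once in row $J(i)$ of $G_i$ for each $i\in B$. The chain rule gives
$$\sum_{\beta:\,B_\beta=B}\frac{\partial f}{\partial t_{\beta,J}}\,a_\beta+(\text{terms involving higher derivatives of }f)=0 .$$
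Each remaining term is a product over a partition of $B$ into at least two blocks, and there are at most $r'$ of them. This contradicts the second property above, proving the claim.

By the Jacobian criterion, $G\mapsto(G\cdot a_\alpha)_\alpha$ has surjective differential at a generic $G$.

**The dimension of the orbit.** For any $j$ linearly independent tensors, there are $j$ products of vectors on which their evaluation matrix is invertible. Since $n\ge\rho$, these vectors can be used as rows of $G$. So at a generic $G$, the tensors $b'_\alpha=G\cdot b_\alpha$ with a common block are also linearly independent. Fix a $G$ with both generic properties.

Consider the tangent directions $\dot G$ along which the images of all $b_\alpha$, and of all factors of $T_0$, are stationary. This imposes at most $(\rho+rd)n^{k-1}$ linear conditions. Along these directions the derivative of $G\cdot T$ is $\sum_\alpha x_\alpha\otimes b'_\alpha$, where $(x_\alpha)$ ranges over a subspace of $\bigoplus_\alpha V_{B_\alpha}$ of codimension at most $(\rho+rd)n^{k-1}$.

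Finally, suppose $\sum_\alpha x_\alpha\otimes b'_\alpha=0$. For each $B$, contract this equation with at most $\rho$ fixed products of vectors on which the $b'_\alpha$ with $B_\alpha=B$ have an invertible evaluation matrix. A term with $B_\beta\ne B$ becomes an element of $V_{B\cap B_\beta}$ tensored with a fixed tensor. Hence each $x_\alpha$ lies in a fixed space of dimension at most $\rho^2n^{k-1}$. The kernel of $(x_\alpha)\mapsto\sum_\alpha x_\alpha\otimes b'_\alpha$ thus has dimension at most $\rho^3n^{k-1}$.

The differential of $G\mapsto G\cdot T\in\mathcal M_n$ therefore has rank at least
$$\rho n^k-(\rho+rd+\rho^3)n^{k-1}.$$
So $\mathcal M_n$ contains a submanifold of at least this dimension. ∎

## F Proofs of Theorem 2 and Corollary 3

**Theorem 2.** The upper bounds follow from Proposition 1 and Corollaries 1 and 2, since (C3) holds for all large $n$. When $k=d$ we have $\rho=1$. In that case we use Corollary 1(c) in model (1) and ordinary least squares in model (2).

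For the lower bound, note that $\mathcal M_n$ is a cone containing a $D_n$-dimensional submanifold. Dilating this submanifold shows that $\mathcal M_n$ contains arbitrarily accurate uniform approximations to arbitrarily large balls in $D_n$-dimensional affine spaces. The Bayes risk of the uniform prior on such a ball is continuous under uniform perturbation, and it tends to $\sigma^2D_n$ as the radius grows. Hence the minimax risk is at least $\sigma^2D_n$.

The statement about injectivity follows from invariance of domain. ∎

**Corollary 3.** Put $\rho=\sum_Br_B$. Then $\Theta\subseteq\mathcal C_k(\rho)$, and Corollary 1(a) gives the upper bound.

For each $B$ and each $j\le r_B$, consider the $n^k$ entries whose indices outside $B$ all equal $j$. Any two of these $\rho$ sets share at most $n^{k-1}$ entries, and every tensor supported on their union belongs to $\Theta$. So $\Theta$ contains a linear space of dimension at least $\rho n^k-\rho^2n^{k-1}=(1-o(1))\rho n^k$. This gives the lower bound.

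Applying both bounds with a single nonzero $r_B$ identifies the minimax risk of that clean component as $(1+o(1))\sigma^2r_Bn^k$. Summing over $B$ proves the last assertion. ∎
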